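# An Approximation Scheme for Distributionally Robust Appointment Scheduling Under Schedule-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

We study the min–max appointment scheduling problem of Kong, Li, Liu, Teo and Yan. Consultations have unit length, the appointment time determines each patient's show-up probability, and the binary show-up indicators are known only to be uncorrelated. The existing method approximates a copositive program and searches locally. We give a polynomial-time approximation scheme for the global optimum. The show-up curve can be arbitrary within fixed bounds away from 0 and 1. The session must be overbooked but below its expected capacity, both by a fixed margin, and the idle and overtime cost rates may exceed the waiting cost rate by at most a logarithmic factor. Under these conditions, the best worst-case waiting time in a session of $n$ slots has order $n\log n$, whereas four-wise independence gives $O(n)$. For continuous curves, the problem converges in long sessions to a separable convex program. The proofs split the worst case into conic programs of constant size, one for each location and time scale.

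*Key words:* Distributionally Robust Optimization; Decision-Dependent Uncertainty; Appointment Scheduling; Pairwise Independence

## 1. Introduction

Suppose a clinic manager has to place eighteen bookings in twelve slots. Her records show that early appointments are kept more often than late ones. They reveal no correlation between patients, but they are too thin to rule out an occasional stretch in which everybody comes. She wants a template that does well under every distribution consistent with these records. Each time she moves a booking, however, that set of distributions moves too.

Kong et al. (2018, 2020) documented the time-of-day effect and posed this problem as a distributionally robust program with schedule-dependent first and second moments. Their method leaves two gaps. The worst case for a given template is a copositive program, which they replace by a semidefinite approximation. The outer problem is nonconvex, and their alternating procedure seeks a local solution. Neither step has an error bound.

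Other work avoids one of the two difficulties. When uncertainty does not depend on the schedule, robust models have conic or integer programming formulations (Kong et al. 2013, Mak et al. 2015, Jiang et al. 2017). Padmanabhan et al. (2021) obtain exact semidefinite programs when only certain correlations are specified. When patients are independent, a constant no-show rate gives discrete convexity (Zacharias and Yunes 2020) and asymptotically optimal rules (Armony et al. 2019). Time-varying rates have been treated by enumeration and heuristics (LaGanga and Lawrence 2012) and by integer programming (Khalilpourazari and Hashemi Doulabi 2026). We know of no global guarantee for the robust problem with schedule-dependent moments.

This paper makes three contributions. All concern unit consultations, show-up probabilities bounded away from 0 and 1, a booking level separated from both the number of slots and the expected capacity, and the cost condition in Assumption 1.

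First, we close both gaps. For each fixed $\varepsilon$, a polynomial-time algorithm finds a template whose true worst-case cost is within $1+\varepsilon$ of the global optimum. The show-up curve need not be linear, monotone or smooth.

Second, we find what it costs to know only two moments: a factor of order $\log n$ in waiting, whichever template is used. The worst case combines rare surges in attendance at every time scale.

Third, for continuous curves we identify the limiting optimum. Patients should be spaced evenly on short stretches, at a density that solves a convex program with one coupling constraint.

The closest mathematical work concerns maxima of sums of uncorrelated variables. Logarithmic effects there go back to Rademacher and Menshov, and Narayanan (2022) shows that they occur for pairwise independent random walks and disappear under four-wise independence. Those results give orders of magnitude for a fixed walk. We need matching upper and lower bounds for a queue whose input we choose. Our dynamic program follows the hierarchical pattern of Arora (1998), and one step uses the Gaussian argument of He et al. (2008).

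Section 2 states the model and the main results. Section 3 develops the decomposition, and Section 4 turns it into an algorithm. Section 5 analyzes schedule patterns, and Section 6 concludes. Proofs are in the Appendix.

## 2. The Model

A session has $n$ slots of unit length, with show-up probabilities $\varphi_1,\dots,\varphi_n$. A template $x\in\mathbb Z_+^n$ books $x_t$ patients in slot $t$, with $\sum_t x_t=m$. Patient $i$, booked in slot $t(i)$, shows up ($b_i=1$) with probability $p_i=\varphi_{t(i)}$. The operating assumptions are these:

- Patients who show up are punctual and need one unit of service.
- A single provider is present from the start and serves in order of arrival, without unnecessary idling.
- There are no walk-ins.

For $a\in\mathbb R_+^m$ and an interval $I$ of slots, write $a(I)=\sum_{t(i)\in I}a_i$. Define
$$Q_t(a)=\max\Big\{0,\ \max_{s\le t}\big(a([s,t])-(t-s+1)\big)\Big\},\qquad W(a)=\sum_{t\ge1}Q_t(a).$$
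We use the same notation for any sequence of inputs per period. Total waiting is $W(b)$, overtime is $Q_n(b)$, and idle time is $n+Q_n(b)-\sum_ib_i$.

Let $\mathcal P(x)$ be the set of laws on $\{0,1\}^m$ with $Eb_i=p_i$ and $Eb_ib_j=p_ip_j$ for $i\ne j$, that is, the pairwise independent laws. With cost rates $c_w>0$ and $c_I,c_O\ge0$, the problem is to minimize
$$Z(x)=\max_{\mathcal P(x)}E\Big[c_wW(b)+c_OQ_n(b)+c_I\Big(n+Q_n(b)-\sum_ib_i\Big)\Big].\tag{1}$$
We also write $V(x)=\max_{\mathcal P(x)}EW(b)$.

These are the moments and costs of Kong et al. (2018). Section 4.3 covers their continuous appointment times and their convention for the provider's arrival. We keep $b$ binary, as in their model. Their conic reformulation enlarges the support to nonnegative vectors, and the 2020 version adds random durations. We treat neither extension.

**ASSUMPTION 1.** For a fixed $\gamma\in(0,1/2)$:

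(i) $\gamma\le\varphi_t\le1-\gamma$ for all $t$;

(ii) $(1+\gamma)n\le m\le(1-\gamma)\sum_t1/\varphi_t$;

(iii) $c_I,c_O\le\gamma^{-1}c_w(1+\log n)$.

The sum in (ii) is the expected capacity: the number of bookings that brings one expected patient to each slot. The time-varying examples of Kong et al. (2018) satisfy the assumption for a suitable $\gamma$. It does not restrict the templates, which may overload any part of the day.

**THEOREM 1.** *Fix $\gamma$ and $\varepsilon>0$. On rational instances satisfying Assumption 1, a deterministic polynomial-time algorithm returns a template $x$ of exactly $m$ patients with $Z(x)\le(1+\varepsilon)\min Z$.*

**THEOREM 2.** *Under Assumption 1(i)–(ii), $\min V=\Theta(n\log n)$ as $n\to\infty$, with constants depending only on $\gamma$. If $\mathcal P(x)$ is restricted to four-wise independent laws, the minimum is $O(n)$.*

We use three elementary facts.

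- **(F1)** $W$ is convex, nondecreasing and superadditive. For superadditivity, evaluate $Q_t(a+a')$ on the longer of the two maximizing intervals. If $a(I)\ge|I|+e$ with $e\ge0$, then $W(a)\ge e^2/2$.
- **(F2)** $V(x)\ge W(p)$, by Jensen's inequality. Taking product laws shows that $V$ is superadditive over disjoint groups of patients. In particular, deleting patients cannot increase it.
- **(F3)** $V$ is nondecreasing in each $p_i$, because switching zeros to ones by independent coins preserves pairwise independence.

## 3. An Approach of Multiscale Decomposition

This section assumes only Assumption 1(i), and templates may have any number of patients. Constants $C,c>0$ depend on $\gamma$ and on their subscripts. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all accuracy parameters fixed, uniformly over instances.

### 3.1. Regular Templates and Busy Periods

Let $\ell$ be the least power of two that is at least $(\log n)^{3/2}$. Cut time into consecutive *windows* of $\ell$ slots. For $\eta\in(0,1)$, a template is *$\eta$-regular* if $p(I)\le(1-\eta)\ell$ for every window $I$. This implies $p(I)\le(1-\eta)|I|+2\ell$ for every interval $I$.

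A *busy period* is a maximal interval $B$ on which $Q_t(a)>0$. If it starts at $s$, then for $t\in B$,
$$Q_t(a)=a([s,t])-(t-s+1)\le|B|.$$
Hence $a(B)>|B|$, and $B$ contributes at most $|B|^2$ to $W(a)$.

**LEMMA 1.** *Let $\mu\ge0$ be a fixed input sequence with $\mu(I)\le(1-\eta)|I|+\sigma$ for all intervals $I$. Let $\nu$ be a finite measure on nonnegative inputs $a=\mu+d$ with $\int d(I)^2d\nu\le\mu(I)$ for all $I$. For every interval $A$ and every $L\ge\max(1,4\sigma/\eta)$,*
$$\int\sum_{B\cap A\ne\emptyset,\ L\le|B|<2L}|B|^2\,d\nu\le C_\eta(|A|+L).$$

**LEMMA 2.** *Suppose all bookings lie in $n'\le n+1$ consecutive slots, and $p(I)\le(1-\eta)|I|+5\ell$ for all intervals $I$. Uniformly over $\mathcal P(x)$:*

*(a) The expected waiting accrued in busy periods shorter than $\ell^2$ is at most $W(p)+o(n\log n)$.*

*(b) $V(x)\le W(p)+C_\eta n'\log n+o(n\log n)$, and $EQ_n(b)=O(\ell)$.*

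*(c) If time is cut into a bounded number of intervals, $V(x)$ exceeds the sum of the values of $V$ on the parts by at most $O(n)$.*

### 3.2. The Local Program

Fix $0<\beta\le\gamma\eta/8$ and a power of two $K\ge2$. Put $q_k=\gamma+(k-1)\beta$ and $v_k=q_k(1-q_k)$. A patient has *type* $k$ if $q_k\le p_i<q_k+\beta$. There are $r\le1/\beta$ types.

Let $\lambda_j=\ell^2K^{j-1}$ for $j=1,\dots,J$, where $J$ is the first index with $K\lambda_J\ge(n+\ell)/\gamma$. Cut time into consecutive intervals of length $K\lambda_j$. Those that meet $[1,n]$ are the *nodes* of level $j$. Each node $\omega$ consists of $K$ *cells* of length $\lambda_\omega=\lambda_j$. Note that
$$J=(1+o(1))\frac{\log n}{\log K},\qquad\sum_\omega K\lambda_\omega\le nJ+O(n).\tag{2}$$

Fix an $\eta$-regular template and a node $\omega$. Let $\lambda_\omega\rho_{ck}$ be the number of type-$k$ patients in cell $c$. Choose any *labels* $\bar\rho_{ck}\in[\rho_{ck},\rho_{ck}+\beta^2]$. Regularity and the bound on $\beta$ give
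$$\mu_c:=\sum_k\bar\rho_{ck}(q_k+\beta)\le1-\eta/2.\tag{3}$$

A *surge* is an array $h$ with $-q_k-\beta\le h_{ck}\le1-q_k$. It produces the inputs
$$a_c(h)=\mu_c+\sum_k\bar\rho_{ck}h_{ck},\qquad c=1,\dots,K,$$
and no input afterwards. Maximizing over finitely supported nonnegative measures $\nu$ on surges, define
$$\begin{aligned}U(\bar\rho)=\sup_\nu\ &\int W(a(h))\,d\nu\\ \text{s.t. }&\int\Big(\sum_{c,k}z_{ck}\bar\rho_{ck}h_{ck}\Big)^2d\nu\le\sum_{c,k}z_{ck}^2\bar\rho_{ck}(v_k+\beta)\quad\text{for all }z.\end{aligned}\tag{4}$$

This program does not involve $n$. A surge with positive value has $a_c(h)-\mu_c>\eta/2$ for some $c$. We may therefore restrict $\nu$ to have mass at most $C_\eta K$, and $U$ is bounded. Lemma 1 applies to every feasible $\nu$, with $\sigma=0$ and with $\eta/2$ in place of $\eta$.

### 3.3. The Decomposition

Set
$$\Phi(x)=W(p)+\sum_\omega\lambda_\omega U(\bar\rho^{\,\omega}).$$

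**THEOREM 3.** *Under Assumption 1(i), for every $\eta$-regular template and every choice of labels,*
$$|V(x)-\Phi(x)|\le\Big(C_\eta\beta+\frac{C_{\eta,\beta}}{\log K}+o(1)\Big)n\log n.$$

For the upper bound, we assign each busy period to the level that matches its length. For the lower bound, we project the surges of different nodes onto orthogonal subspaces, so that they do not compete for variance. They must then be combined into one binary law that is exactly pairwise independent. The next lemma does this.

An *atom* is the set of patients of one type in one level-one cell. An atom and its patients are *active* if it has at least $\ell$ members. Let $q\in\mathbb R^m$ list the patients' type probabilities, and put
$$D=\operatorname{Diag}\big(q_i(1-q_i)\big),\qquad\tau_i=\frac{1-p_i}{1-q_i}.$$
Call $g\in\mathbb R^m$ *admissible* if it is constant on atoms, vanishes on inactive atoms, and satisfies $0\le q+g\le1$. Products of vectors below are coordinatewise.

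**LEMMA 3.** *Let $x$ be $\eta$-regular. Take $O(\log n)$ families, each consisting of disjoint intervals made of level-one cells. For each interval $\omega$, let $\pi_\omega$ be a finitely supported measure of mass $O(\ell^{-2})$ on admissible vectors supported in $\omega$. If*
$$\sum_\omega\int gg^{\mathsf T}d\pi_\omega\preceq(1-\beta)D,$$
*then*
$$V(x)\ge W(p)+\sum_\omega\int W\big((p+\tau g)\mathbf 1_\omega\big)\,d\pi_\omega-o(n\log n).$$

## 4. Template Design

### 4.1. Reformulation

An optimal template need not be regular. We can make it regular by trimming overloaded windows, and then recover the lost bookings by rebuilding a small part of the session.

**LEMMA 4.** *Under Assumption 1(i)–(ii), for every $\delta>0$ there is $\eta>0$ such that the following hold for large $n$.*

*(a) Some $2\eta$-regular template of $m$ patients has $V\le Cn\log n$.*

*(b) Let $x$ have $m$ patients and $V(x)\le n(\log n)^{5/4}$. There is a $2\eta$-regular template $x'$ of $m$ patients with*
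$$V(x')\le V(x)+\delta n\log n,\qquad\sum_ip'_i\ge\sum_ip_i-\delta n.$$

It will therefore suffice to minimize, over regular templates,
$$\Psi(x)=c_w\Phi(x)+c_I\Big(n-\sum_ip_i\Big).\tag{5}$$

### 4.2. Dynamic Programming Procedure

Take the labels to be the densities rounded up to multiples of $\beta^2$. The number of possible label arrays is independent of $n$. We tabulate each $U(\bar\rho)$ to additive accuracy 1.

To see that this is possible, move each surge to a grid of mesh $\xi$. Since $\nu$ has bounded mass, the objective and the moment matrix change by $O(\xi)$. The right side of (4) is positive definite on the coordinates with $\bar\rho_{ck}>0$, so scaling $\nu$ by $1-O(\xi)$ restores feasibility. What remains is a semidefinite program of constant size.

Round each $\varphi_t$ up to a multiple of $n^{-2}$, and let $\tilde p$ be the resulting patient probabilities. We search the templates that are $\eta$-regular for $\tilde p$. These are $\eta$-regular for $p$ and, for large $n$, include every $2\eta$-regular template. Using $\tilde p$ in the deterministic terms of (5) changes them by $O(c_w)$.

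The *state* of a cell or node consists of its patient count for each type and the deterministic queue $Q(\tilde p)$ on entry and on exit. There are $n^{O(r)}$ states.

1. For each level-one cell and state, minimize $c_w\sum_tQ_t(\tilde p)-c_I\sum_i\tilde p_i$ within the cell. A slot-by-slot recursion does this by also recording the load of the current window. Slots after $n$ receive no bookings.
2. For each node, enumerate the states of its $K$ cells that have matching queues. These determine the labels. Add $c_w\lambda_\omega U(\bar\rho)$ to the cell costs, and keep the cheapest combination for each node state.
3. At the root, select the cheapest state with empty entry queue and $m$ patients.

The procedure takes $n^{O(rK)}$ arithmetic operations. Sessions below a threshold $n_0(\gamma,\varepsilon)$ are solved exactly, by enumerating the templates and solving (1) as a linear program in $2^m$ variables.

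### 4.3. Continuous Slot Length

Now allow arbitrary appointment times in $[0,n]$ and a continuous piecewise linear show-up curve with values in $[\gamma,1-\gamma]$. Let $\varphi_t$ be the minimum of the curve on $[t-1,t]$. The provider may arrive either at time 0 or at the first appointment.

**COROLLARY 1.** *For fixed positive cost rates and under Assumption 1(ii), this problem also has a polynomial-time approximation scheme.*

## 5. Analysis of Schedule Patterns

Call a template *balanced with density $\rho$* if every interval $I\subseteq[1,n]$ holds $\rho|I|$ bookings up to an error of 1.

**THEOREM 4.** *(a) For a constant show-up probability $p\in(0,1)$ and $0\le\rho<1/p$, balanced templates of density $\rho$ satisfy $V/(n\log n)\to\Lambda(p,\rho)$. The function $\Lambda$ is continuous, convex in $\rho$, and positive exactly when $\rho>1$.*

*(b) Let $\varphi_t=\varphi(t/n)$ for a continuous $\varphi:[0,1]\to(0,1)$. Suppose that $m/n\to\kappa\in(1,\int_0^11/\varphi)$, that $c_I/(c_w\log n)\to\alpha<\infty$, and that $c_O=O(c_w\log n)$. Then*
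$$\frac{\min Z}{c_wn\log n}\to\inf\Big\{\int_0^1\big[\Lambda(\varphi,\rho)+\alpha(1-\varphi\rho)\big]ds:\ \int_0^1\rho\,ds=\kappa\Big\}.\tag{6}$$
*The infimum is over step functions $\rho\ge0$ with $\sup\varphi\rho<1$. It is approached by templates that are balanced on each step.*

Program (6) is convex and separable. A single price for a booking therefore decouples the times of day, although the original problem is nonconvex.

The theorem also measures the value of modeling time of day. For a constant curve, convexity makes even spacing asymptotically optimal. If even spacing is used when the true curve has $\kappa\max\varphi>1$, (F1) gives waiting of order $n^2$. The loss is then a factor of order $n/\log n$. This is the case for the curve from 0.9 to 0.1 with $\kappa=1.5$ in Kong et al. (2018), scaled to long sessions.

## 6. Conclusion

Under Assumption 1, the robust template problem with schedule-dependent no-shows can be solved globally to any fixed relative accuracy in polynomial time. The reason is that surges at different locations and scales draw on nearly orthogonal parts of the covariance matrix.

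The constants in the scheme are very large, so it establishes approximability and is not a practical solver for twelve-slot sessions. We do not give a closed form for $\Lambda$. The proof also excludes booking levels that approach or exceed expected capacity. Covering those levels, and random consultation times, remains open.

## Appendix: Proofs of the Results

Sums over $L$ run over powers of two. Unless stated otherwise, $n$ is large.

### Proof of Lemma 1

Cut time into blocks of length $u=\lceil\eta L/8\rceil$. Let $B$ be a busy period in the sum, and let $I$ be the union of the blocks that meet it. Then $|I|\le|B|+\eta L/4$, and $I$ has at most $18/\eta$ blocks. Since $a(I)>|B|$,
$$d(I)>|B|-(1-\eta)(|B|+\eta L/4)-\sigma\ge\eta L/2.\tag{7}$$
By the Cauchy–Schwarz inequality, $|B|^2\le C_\eta\sum d(I')^2$, summed over the blocks $I'$ that meet $B$.

A block meets at most two busy periods of length at least $L$. At most $7(|A|+L)/u$ blocks can occur, and each has $\int d(I')^2d\nu\le u+\sigma\le3u$. Q.E.D.

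### Proof of Lemma 2

Pairwise independence gives $E[(b-p)(I)^2]\le p(I)$. So Lemma 1 applies for $L\ge L_0$, where $L_0$ is the least power of two that is at least $20\ell/\eta$. There are $O(n)$ patients, and hence every busy period has length $O(n)$.

(a) If $t$ lies in a busy period shorter than $L_0$, then
$$Q_t(b)\le Q_t(p)+\max_{t-L_0<s\le t}|(b-p)([s,t])|.$$
The Rademacher–Menshov inequality states that, for orthogonal $X_1,\dots,X_k$,
$$E\max_j(X_1+\dots+X_j)^2\le(2+\log_2k)^2\sum_iEX_i^2.$$
Only $O(\ell)$ patients enter the maximum above, so its mean is $O(\sqrt\ell\log\ell)=o(\log n)$. Sum over the $O(n)$ relevant slots. By Lemma 1, lengths in $[L_0,\ell^2)$ add $O(n\log\ell)$.

(b) The longer busy periods add at most $\sum_LC_\eta(n'+L)\le C_\eta n'\log n+O(n)$. The busy period containing a given slot has expected length at most $L_0+\sum_LC_\eta(1+L)/L=O(\ell)$. This bounds $EQ_n(b)$.

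(c) The busy period containing a given slot has expected squared length at most $L_0^2+\sum_LC_\eta(1+L)=O(n)$. This covers the busy periods that cross a cut. During any other busy period, the queue is at most that of the corresponding part alone. Q.E.D.

### Proof of Lemma 3

*Step 1: a random surge.* Let $\theta=1/\log n$, and let $J'$ be the number of families. Choose one family uniformly. Independently for each $\omega$ in it, draw $H_\omega$ from the measure $(J'/\theta)\pi_\omega$, whose mass is $e_\omega=O(1/\log n)$. With the remaining probability, give $H_\omega$ the constant value that makes its mean zero. That value has entries $O(e_\omega)$, so it is admissible.

The Cauchy–Schwarz inequality gives
$$EH_\omega H_\omega^{\mathsf T}\preceq\frac{J'}{\theta(1-e_\omega)}\int gg^{\mathsf T}d\pi_\omega.$$
Hence $H=\sum_\omega H_\omega$ is admissible, $EH=0$, and $\theta EHH^{\mathsf T}\preceq(1-\beta/2)D$.

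Index the active atoms by $a$, with sizes $k_a\ge\ell$, and put $\Delta=\operatorname{Diag}(k_aq_a(1-q_a))$. The real counts $S^1_a=k_a(q_a+H_a)$ have a covariance matrix $\Sigma^1$ with
$$\theta\Sigma^1\preceq(1-\beta/2)\Delta\preceq\Delta-\mathrm{Id}.$$

*Step 2: the remaining covariance.* Let $\Sigma^2=(\Delta-\mathrm{Id}-\theta\Sigma^1)/(1-2\theta)$, so that $0\preceq\Sigma^2\preceq2\Delta$. We claim that $\Sigma^2$ lies in the compact convex set
$$\mathcal C=\operatorname{conv}\{GG^{\mathsf T}:|G_a|\le\gamma k_a\text{ for all }a\}.$$

Let $G$ be a centered Gaussian vector with covariance $\Sigma^2$. It violates the bounds with probability at most $2me^{-\gamma^2\ell}=o(1)$. For a symmetric matrix $M$, put $Y=G^{\mathsf T}MG-\operatorname{tr}(M\Sigma^2)$. Diagonalizing shows that $EY^4\le15(EY^2)^2$, and Hölder's inequality then gives $(E|Y|)^2\ge EY^2/15$. Since
$$(E|Y|/2)^2=(EY^+)^2\le EY^2\,P(Y>0),$$
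we get $P(Y\ge0)\ge1/60$. So some $G$ within the bounds has $Y\ge0$. No hyperplane separates $\Sigma^2$ from $\mathcal C$, and the claim follows.

Attaching a random sign gives a centered vector $G$ that satisfies the bounds and has covariance $\Sigma^2$. Put $S^2_a=k_aq_a+G_a\in[0,k_a]$.

*Step 3: exact pairwise independence.* Use $S^1$ with probability $\theta$ and $S^2$ with probability $1-2\theta$. Round the coordinates to adjacent integers, independently and without bias. These two modes contribute $\Delta-\mathrm{Id}+\operatorname{Diag}(r_a)$ to the covariance, where $0\le r_a\le1/4$.

With the remaining probability $\theta$, use independent integer counts in $[0,k_a]$ with means $k_aq_a$ and variances $(1-r_a)/\theta$. These exist: mixing unbiased rounding with the law on $\{0,k_a\}$ attains every variance between $1/4$ and $k_a^2q_a(1-q_a)$. The resulting counts $S$ have means $k_aq_a$ and covariance exactly $\Delta$.

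Given $S$, let a uniformly random subset of size $S_a$ show up in each active atom, independently across atoms. Give the inactive patients independent coins with probabilities $q_i$. Then
$$ES_a(S_a-1)=k_a(k_a-1)q_a^2,\qquad ES_aS_{a'}=k_ak_{a'}q_aq_{a'}\quad(a\ne a').$$
So the indicators are pairwise independent with means $q$. Finally, switch each zero to one independently with probability $1-\tau_i$. This gives a law in $\mathcal P(x)$.

*Step 4: the value.* In the first mode, the conditional mean of $b$ given $H$ is $p+\tau H$. In the other two modes, the mean is $p$. By (F1),
$$EW(b)\ge(1-\theta)W(p)+\theta EW(p+\tau H)\ge(1-\theta)W(p)+\sum_\omega\int W\big((p+\tau g)\mathbf 1_\omega\big)d\pi_\omega.$$
Regularity gives $W(p)=O(n\ell)$, so $\theta W(p)=o(n\log n)$. Q.E.D.

### Proof of Theorem 3

**Upper bound.** Fix a law in $\mathcal P(x)$. Lemma 2(a) handles the busy periods shorter than $\ell^2$. Every other busy period $B$ satisfies $\lambda_j\le|B|<K\lambda_j$ for some level $j$, because there are at most $(n+\ell)/\gamma$ patients. Assign $B$ to the level-$j$ node in which it starts.

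Fix a node $\omega$ and write $\lambda=\lambda_\omega$. An assigned period that leaves $\omega$ contains the last slot of $\omega$. By Lemma 1, such periods contribute at most $C_\eta K\lambda$ in expectation.

For the others, let $d_{ck}$ be the sum of $b_i-p_i$ over the type-$k$ patients in cell $c$. Put $h_{ck}=d_{ck}/(\lambda\bar\rho_{ck})$, with $0/0=0$. Then $h$ is a surge, and at most $\lambda a_c(h)$ patients show up in cell $c$. The $d_{ck}$ are centered and uncorrelated, with variances at most $\lambda\bar\rho_{ck}(v_k+\beta)$. Hence $\lambda$ times the law of $h$ is feasible in (4).

Let $t$ be a slot of cell $c$ in an assigned period $B\subseteq\omega$. Extend the interval from the start of $B$ to $t$ so that it consists of whole cells. This shows that
$$Q_t(b)\le\lambda Q_c(a(h))+2\lambda.$$
These periods therefore contribute at most $\lambda^2W(a(h))+2\lambda\sum_B|B|$. The first term has mean at most $\lambda U(\bar\rho)$. By Lemma 1, the second has mean at most
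$$\sum_{\lambda\le L<K\lambda}\frac{2\lambda}{L}\,C_\eta(K\lambda+L)\le C_\eta K\lambda.$$
Sum over the nodes and apply (2).

**Lower bound.** Fix a node $\omega$, again with $\lambda=\lambda_\omega$. Take a feasible $\nu$ of mass at most $C_\eta K$ and value at least $U(\bar\rho)-1$. Let $\rho'_{ck}$ be the density of active type-$k$ patients in cell $c$. The inactive patients of each type have density at most $1/\ell$, so
$$\bar\rho_{ck}-2\beta^2\le\rho'_{ck}\le\bar\rho_{ck}.$$

*Step 1: discarding surges with a large mean.* Call type $k$ *rare* in $\omega$ if $\sum_c\rho'_{ck}<\beta^2K$. For the other types, put
$$\bar h_k=\sum_c\rho'_{ck}h_{ck}\Big/\sum_c\rho'_{ck}.$$
Discard the surges for which some $|\bar h_k|>\beta$. Constraint (4) gives $\int(\sum_c\rho'_{ck}h_{ck})^2d\nu\le CK$, so the discarded mass is at most $C/(\beta^7K)$. Every surge has $W(a(h))\le CK^2$. The discarded value is thus at most $C_\beta K$.

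*Step 2: projection.* Let $\hat h\in\mathbb R^m$ equal $h_{ck}$ on the active type-$k$ patients in cell $c$, and zero elsewhere. For $y\in\mathbb R^m$, let $y_{ck}$ be the sum of $y$ over that group. The group has $\lambda\rho'_{ck}\le\lambda\bar\rho_{ck}$ members, and $v_k\ge\gamma/2$. By (4) and the Cauchy–Schwarz inequality,
$$\frac1\lambda\int(y^{\mathsf T}\hat h)^2d\nu\le\sum_{c,k}\frac{y_{ck}^2(v_k+\beta)}{\lambda\bar\rho_{ck}}\le(1+2\beta/\gamma)\,y^{\mathsf T}Dy.\tag{8}$$

Let $P_\omega$ be the orthogonal projection onto the vectors that

- are supported on the active patients of non-rare types in $\omega$,
- are constant on each cell–type group, and
- sum to zero over each type.

It commutes with $D$. The ranges for different nodes are orthogonal. This is clear for disjoint nodes. If $\omega'$ lies in a cell of $\omega$, a vector in the range of $P_\omega$ is constant on the active patients of each type in $\omega'$, where vectors in the range of $P_{\omega'}$ sum to zero.

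Put $g=(1-4\beta/\gamma)P_\omega\hat h$. Its nonzero entries are $(1-4\beta/\gamma)(h_{ck}-\bar h_k)$, so $g$ is admissible for every retained surge. Let $\pi_\omega$ be the image of the retained part of $\nu/\lambda$. Its mass is $O(\ell^{-2})$. Since $(1-4\beta/\gamma)^2(1+2\beta/\gamma)\le1-\beta$, inequality (8) gives
$$\sum_\omega\int gg^{\mathsf T}d\pi_\omega\preceq(1-\beta)\sum_\omega P_\omega DP_\omega\preceq(1-\beta)D.$$
Lemma 3 applies, with the levels as families.

*Step 3: the value retained.* Let $\lambda a'_c$ be the input of $(p+\tau g)\mathbf 1_\omega$ to cell $c$. Since $1-\beta/\gamma\le\tau_i\le1$, we have $a'_c\ge a_c(h)-\delta_c$, where
$$\delta_c=C\beta+\sum_{k\text{ rare}}\rho'_{ck}\quad(c\le K),\qquad\delta_c=0\quad(c>K).$$
These numbers do not depend on $h$, and $\sum_c\delta_c\le C\beta K$.

At the end of cell $c$, the queue in the original time scale is at least $\lambda Q_c(a')$. It falls by at most $\lambda$ during the next cell. Summing over the busy periods $B$ of $a(h)$ gives
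$$W\big((p+\tau g)\mathbf 1_\omega\big)\ge\lambda^2\sum_c\big(Q_c(a')-1\big)^+\ge\lambda^2\Big[W(a(h))-\sum_B|B|\Big(1+\sum_{c\in B}\delta_c\Big)\Big].$$
These busy periods have length at most $CK$. Lemma 1 therefore yields
$$\int\sum_B|B|\,d\nu\le C_\eta K,\qquad\int\sum_{B\ni c}|B|\,d\nu\le C_\eta\log K\quad\text{for each }c.$$
It follows that
$$\int W\big((p+\tau g)\mathbf 1_\omega\big)d\pi_\omega\ge\lambda\big[U(\bar\rho)-C_{\eta,\beta}K-C_\eta\beta K\log K\big].$$
Lemma 3 and (2) complete the proof. Q.E.D.

### Proof of Lemma 4

(a) Group the slots into at most $r_0=\lceil8/\gamma^2\rceil$ classes, each with probabilities in an interval of width $\gamma^2/8$. In a class with largest probability $p^+$, put $u=(1-\gamma/2)/p^+$. Book $\lfloor ju\rfloor-\lfloor(j-1)u\rfloor$ patients in the $j$th slot of the class. The resulting template $x^0$ satisfies
$$p(I)\le(1-\gamma/2)|I|+r_0\quad\text{for every interval }I.\tag{9}$$
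Since $p^+\le(1+\gamma/8)\varphi_t$ within each class, its size is at least
$$(1-5\gamma/8)\sum_t1/\varphi_t-r_0\ge m+\gamma n/4.$$

By (9), $x^0$ is $(\gamma/4)$-regular and has $W(p)=O(n)$. By Lemma 2(b), its restriction to any $n'$ consecutive slots has
$$V\le Cn'\log n+o(n\log n).\tag{10}$$
Deleting the surplus patients proves (a) for any $\eta\le\gamma/8$.

(b) Fix a large integer $G$ and put $\eta=\gamma^2/(16G)$. For each window $I$, let $e_I=(p(I)-\ell)^+$ under $x$. Facts (F1) and (F2) give $\sum_Ie_I^2\le2V(x)$. Hence
$$\sum_Ie_I\le\sqrt{2V(x)\lceil n/\ell\rceil}=o(n).$$

Delete patients from each window until its expected load is at most $(1-2\eta)\ell$, and call the result $x^-$. The number deleted is at most $2\eta n/\gamma+o(n)\le\gamma n/(4G)$.

Split the session into $G$ blocks of whole windows, each of length at most $2n/G$. In some block, $x^0$ has at least $\gamma n/(4G)$ more patients than $x^-$. Replace $x^-$ by $x^0$ on that block, and delete any patients beyond $m$. The resulting template $x'$ is $2\eta$-regular and has $m$ patients.

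Lemma 2(c), (F2) and (10) give
$$V(x')\le V(x)+(C/G)\,n\log n+o(n\log n).$$
At most $Cn/G$ patients were deleted in all, which bounds the loss in expected shows. Choose $G\ge2C/\delta$. Q.E.D.

### Proof of Theorem 2

The upper bound is Lemma 4(a). By Lemma 4(b), it suffices to show that regular templates of $m$ patients have $V(x)\ge cn\log n$, with $c$ independent of $\eta$.

Let $A=\lceil4/\gamma^2\rceil$. Use the nested partitions of time into intervals of length $\ell^2A^j\le\sqrt n$. At least $c\log n$ levels have $j\ge1$. Let $y(\omega)$ count the active patients in $\omega$. Their total is $m-o(n)$, and regularity gives $y(\omega)\le|\omega|/\gamma$.

Call $\omega$ *dense* if $y(\omega)\ge(1+\gamma/2)|\omega|$. Since $m\ge(1+\gamma)n$, the dense intervals at each level have total length at least $\gamma^2n/8$.

Each dense $\omega$ of level $j\ge1$ has a dense child $I$. Let $\psi_\omega$ equal $1$ on the active patients of $I$, equal $-u$ on the other active patients of $\omega$, and vanish elsewhere, where
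$$u=\frac{y(I)}{y(\omega)-y(I)}\le\frac1{\gamma A-1}\le\gamma.$$
Each $\psi_\omega$ sums to zero and is constant on the active patients of each child. These vectors are therefore mutually orthogonal. Also $\|\psi_\omega\|^2\le|\omega|/\gamma$.

Let $\pi_\omega$ put mass $\gamma^2/(2|\omega|)$ on the admissible vector $g=(1-q)\psi_\omega$. Then
$$\sum_\omega\int gg^{\mathsf T}d\pi_\omega\preceq\frac\gamma2\operatorname{Diag}\big((1-q_i)^2\big)\preceq D/2.$$
On the active patients of $I$ we have $p+\tau g=1$. By (F1), the integral for $\omega$ in Lemma 3 is at least
$$\frac{\gamma^2}{2|\omega|}\cdot\frac{(\gamma|I|/2)^2}{2}\ge c|\omega|.$$
Summing over the dense intervals gives $V(x)\ge cn\log n$.

For four-wise independence, take $x^0$ with its surplus deleted, and let $d=b-p$. By (9), $Ed(I)^4\le C|I|^2$. Apply Hölder's inequality to (7) with fourth powers, taking $\eta=\gamma/2$ and $\sigma=r_0$. For $L$ above a constant, busy periods with lengths in $[L,2L)$ then contribute at most
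$$CL^{-2}\cdot(n/L)\cdot L^2=Cn/L$$
in expectation. The shorter ones contribute $O(n)$. The total is $O(n)$. Q.E.D.

### Proof of Theorem 1

Fix $\delta>0$ and take $\eta$ from Lemma 4. Choose a small rational $\beta$, and then a large $K$. By Theorem 3, Lemma 2(b) and Assumption 1(iii), every $\eta$-regular template satisfies
$$|Z(x)-\Psi(x)|\le\delta c_wn\log n\tag{11}$$
for large $n$. By (2), the errors from tabulating $U$ and rounding $p$ can be included in this bound.

Let $x^*$ be optimal, with probabilities $p^*$. Idle time and overtime are nonnegative, so
$$Z(x^*)\ge c_wV(x^*),\qquad Z(x^*)\ge c_wV(x^*)+c_I\Big(n-\sum_ip^*_i\Big).\tag{12}$$
Lemma 4(a) and the first inequality give $V(x^*)\le Cn\log n$. Lemma 4(b), Lemma 2(b) and the second inequality then give a $2\eta$-regular $x'$ with
$$Z(x')\le Z(x^*)+C\delta c_wn\log n.$$

The dynamic program considers $x'$. By (11), its output costs at most $Z(x^*)+(C+2)\delta c_wn\log n$. Theorem 2 and (12) give $Z(x^*)\ge c\,c_wn\log n$. Take $\delta\le c\varepsilon/(C+2)$.

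All the estimates hold beyond a threshold $n_0(\gamma,\varepsilon)$. Below it, $m\le n_0/\gamma$, so exact enumeration takes polynomial time. Q.E.D.

### Proof of Corollary 1

Moving every appointment in the same direction by at most one time unit, with the order preserved, changes each wait by at most 1. Round a continuous schedule down to slots and apply (F3). This shows that its worst-case waiting is at least $\min V-m$.

Conversely, move the patients of slot $t$ to a minimizer of the curve on $[t-1,t]$. This turns a template $x$ into a schedule with worst-case waiting at most $V(x)+m$. Idle and overtime costs are $O(n)$ under either arrival convention. For large $n$, the result follows from Theorem 2 and from Theorem 1 with $c_I=c_O=0$.

For bounded $n$, the optimum is bounded away from zero. Indeed, under independence all $m>n$ patients show up with probability at least $\gamma^m$, and overtime is then at least 1. Choose a grid of polynomial size on which time and show-up probability change by at most $\xi$ between neighbors. Independent switching couples the corresponding ambiguity sets, so rounding to this grid changes the cost by $O(\xi)$. For a small constant $\xi$, enumerate the grid schedules and solve their linear programs. Q.E.D.

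### Proof of Theorem 4

*The limit.* Consider any sequence of balanced templates with densities $\rho_n\to\rho$ and constant probabilities $p_n\to p$, where $p\rho<1$. These are $\eta$-regular for a fixed $\eta$, and their deterministic waiting is $O(n)$.

Choose $\gamma$ and $\beta$ so that $p$ is interior to a type interval. For large $n$, all nodes contained in $[1,n]$ admit the same labels: $\rho+\beta^2/2$ for that type, and zero for the others. The remaining nodes contribute $O(n)$ to $\Phi$. By (2),
$$\frac{\Phi}{n\log n}\to\frac{U(\bar\rho)}{K\log K}.$$
The error in Theorem 3 can be made arbitrarily small. So $V/(n\log n)$ has a limit $\Lambda(p,\rho)$ common to all such sequences. A diagonal argument shows that $\Lambda$ is continuous. For $\rho\le1$, booking at most one patient per slot gives $\Lambda=0$. For $\rho>1$, Theorem 2 gives $\Lambda>0$.

*Even spacing.* Let $y$ book $m'$ patients of equal probability in $n'\le n$ slots, with $p(I)\le(1-\eta)|I|+2\ell$ for all $I$. We claim that some balanced template $\bar y$ of density $m'/n'$ satisfies
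$$V(\bar y)\le V(y)+O(n).\tag{13}$$

Arrange the appointments on a circle of length $n'$. Starting from each patient in turn gives $m'$ rotated templates, each consisting of a suffix of $y$ followed by a prefix. By Lemma 2(c) and (F2), each has value at most $V(y)+O(n)$.

Now allow real appointment times $t_1\le\dots\le t_{m'}$. Total waiting is
$$\sum_ib_i\max_{j\le i}\Big(\sum_{j\le k<i}b_k-(t_i-t_j)\Big),$$
which is convex in the gaps. With equal probabilities, the ambiguity set does not depend on the gaps, so the worst case is convex too. Averaging the rotations gives equal gaps $n'/m'$. Rounding down to slots costs at most $m'$, which proves (13).

Apply (13) to the concatenation of two balanced templates, and use Lemma 2(c). This shows that $\Lambda$ is convex in $\rho$, and completes (a).

*Upper bound in (6).* Refine a feasible step function into short blocks. Use balanced templates on the blocks, with densities tending to the prescribed values and $m$ patients in total. By (F3) and Lemma 2(c), the upper limit of $V/(n\log n)$ is at most the sum of the block lengths times $\Lambda(\max\varphi,\rho)$, with the maximum taken over each block.

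Expected shows divided by $n$ tend to $\int\varphi\rho$, and overtime is negligible by Lemma 2(b). Refining the blocks and using the continuity of $\Lambda$ gives the bound.

*Lower bound in (6).* Assumption 1 holds for some $\gamma$ and all large $n$. As in the proof of Theorem 1, replace an optimum by an $\eta$-regular template, at a cost of at most $C\delta c_wn\log n$. Split it into a fixed large number of blocks of whole windows and asymptotically equal length. Pass to a subsequence on which the block densities converge. If the blocks are short enough, the limiting step function satisfies $\int\rho=\kappa$ and $\varphi\rho\le1-\eta/2$.

Lower the probabilities in each block to the minimum of $\varphi$ there. By (F2), (F3) and (13), the lower limit of $V/(n\log n)$ is at least the sum of the block lengths times $\Lambda(\min\varphi,\rho)$. Expected shows divided by $n$ differ from $\int\varphi\rho$ by an amount that vanishes as the blocks shrink.

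The function $\Lambda$ is uniformly continuous on $\{\gamma\le p\le1-\gamma,\ 0\le p\rho\le1-\eta/2\}$. Refine the blocks, and then let $\delta\to0$. Q.E.D.
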